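# Gradient Projection Exploits Compressible Gradients and Error Feedback Does Not: Tight Bounds for Top-$k$ Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-$k$ compression is popular in Federated Learning (FL) because a few coordinates often carry most of a gradient. Descours, Deroose and Ramon introduced `ProjFL`, which projects gradients onto past descent directions before compressing them. For biased compressors such as Top-$k$, they prescribe its Error Feedback variant `ProjFL+EF`.

We show that their non-convex guarantee for this variant cannot be improved, even if every local gradient is everywhere within $\epsilon/100$ of a vector supported on $k$ fixed coordinates. Whatever its learning rate and window, `ProjFL+EF` needs $\Omega(\frac dk\epsilon^{-2})$ rounds to reach an $\epsilon$-stationary point in dimension $d$. The same holds for `EF` and `EF21`.

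In contrast, `ProjFL` without feedback solves these problems in $O(\epsilon^{-2})$ rounds. More generally, it has a dimension-free rate for every greedy compressor on heterogeneous clients with compressible gradients. A second lower bound shows that projecting onto the whole history does not improve this rate.

## 1 Introduction

In FL, $M$ clients and a server cooperate to solve

$$\text{Minimize } f(w)=\frac1M\sum_{i=1}^M f_i(w)\ \text{ over }\ \mathbb R^d,$$

where only client $i$ has access to $f_i$. When $d$ is large, the clients compress what they send. Two mechanisms can limit the resulting error:

1. **Error Feedback** remembers what has not been transmitted and sends it later [2, 3, 4].
2. **Projection** describes the component of the gradient along past descent directions by one scalar, and compresses the rest [1].

Descours, Deroose and Ramon [1] analyze projection alone for unbiased compressors. They state that their guarantees do not extend to biased ones, for which they add Error Feedback. With Top-$k$, the resulting bound is $d/k$ times that of gradient descent, so it shows no saving in communication.

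One would expect this factor to disappear when gradients are nearly sparse. We show that it remains with Error Feedback and disappears without it.

### 1.1 Main Contributions

Let $L$ be the smoothness constant and $\Delta$ the initial optimality gap.

- **Lower Bound for Error Feedback:** On three-client problems with nearly $k$-sparse gradients, `ProjFL+EF`, `EF` and `EF21` need $\Omega(\frac dk\frac{L\Delta}{\epsilon^2})$ rounds (Theorem 3). The rate and the learning-rate restriction of [1, Theorem 2, item 3] are thus optimal on this class.
- **Dimension-Free Guarantee for Projection:** `ProjFL` converges with biased greedy compressors, with an effective sparsity in place of the dimension (Theorem 1). On the class above it needs $O(L\Delta/\epsilon^2)$ rounds. One extra scalar per round therefore gains a factor of order $d/k$ over `EF21`.
- **Limit of Projection:** With exact gradients, this complexity cannot be improved by a longer window or by projecting onto the span of all past directions (Theorem 2).

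**Outline.** Section 2 reviews the setting and earlier work. Section 3 recalls the algorithms, Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2 Setting and State of the Art

### 2.1 Compressors

Let $\mathcal S$ be a family of linear subspaces that together span $\mathbb R^d$, and let $P_S$ denote orthogonal projection onto $S$. A compressor $\mathcal C$ is *greedy* if $\mathcal C(x)=P_Sx$ for some $S\in\mathcal S$ maximizing $\|P_Sx\|$. Examples are Top-$k$, layer-wise Top-$k$, best rank-$r$ approximation and scaled sign. For Top-$k$, ties go to the smallest indices.

The map $x\mapsto\|\mathcal C(x)\|$ is then a norm. Its dual is

$$\|v\|_*=\sup\{\langle v,x\rangle:\|\mathcal C(x)\|\le1\}\ \ge\ \|v\|.$$

For Top-$1$ this is the $\ell_1$ norm. For Top-$k$ it is the $k$-support norm [6], and $\|v\|_*^2\le\lceil s/k\rceil\|v\|^2$ when $v$ is $s$-sparse.

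Standard analyses use only the contraction property $\|\mathcal C(x)\|^2\ge\delta\|x\|^2$, where $\delta=k/d$ for Top-$k$.

### 2.2 Algorithm Design and Lower Bounds

Applying Top-$k$ directly to heterogeneous gradients can diverge [5, Section 5.2]. `EF` [2, 3] and `EF21` [4] repair this. Least-squares prediction from past decoded gradients appears in [18] as well as in [1].

Several works exploit structure in the gradients. Richtárik, Gasanov and Burlachenko [7] replace $d$ in the rate of `EF21` by the number of variables on which each $f_i$ depends. Theorem 3 shows that this gain does not survive a small dense perturbation. Shi et al. [8] improve $\delta$ under a shape assumption on the vector fed to Top-$k$. Wangni et al. [9] treat unbiased sparsification when the tail is small in $\ell_1$, whereas we only need it to be small in $\ell_2$. Dimension-free buffer bounds for a compressed-momentum variant of `EF` are given in [19].

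The lower bound of Huang et al. [10] and the tight analyses of Berg Thomsen, Taylor and Dieuleveut [11] concern a worst-case contractive compressor. They do not address Top-$k$ on compressible gradients. The failures of `EF21` in [12, 13] rely on gradient noise or non-smoothness, and our examples use neither.

Our proofs borrow four ideas:

- For a constant gradient and a window of length one, `ProjFL` is Petrova's rescaled pure greedy algorithm [14]. Lemma 4 adapts the one-step estimates of [14, 15] to a noisy, moving target.
- The summation following that lemma is the one used for `EF21` [4].
- Lemma 7 is a Euclidean version of the classical cup-game argument [16].
- Fitting a function to a prescribed trajectory is a standard device [17].

## 3 The Algorithms Under Study

All methods update $w_{t+1}=w_t-\frac\eta M\sum_i\mathsf D_t^i$. Client $i$ computes $\mathsf D^i_t$ from its gradient $g_t^i$ at $w_t$. We drop the client index, and set directions and errors with negative index to zero.

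For a window $K\ge1$, let $q_t$ be the orthogonal projection of $g_t$ onto the span of

$$S_t=\mathsf D_{t-1}+\dots+\mathsf D_{t-K}.$$

The server knows $S_t$, so sending $q_t$ costs one scalar.

### 3.1 Algorithm 1: `ProjFL`

$$\mathsf D_t=q_t+\mathcal C(g_t-q_t).$$

Replacing $q_t$ by $\mathsf D_{t-1}$ gives `EF21`.

### 3.2 Algorithm 2: `ProjFL+EF`

$$y_t=e_{t-1}+g_t-q_t,\qquad \mathsf M_t=\mathcal C(y_t),\qquad e_t=y_t-\mathsf M_t,\qquad \mathsf D_t=q_t+\mathsf M_t. \tag{1}$$

For Top-$k$, this is [1, Algorithm 2] after dividing by $\eta$ and shifting the time index. Replacing $q_t$ by $0$ gives `EF`.

## 4 Theoretical results

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. Throughout, each $f_i$ is $L$-smooth and bounded from below, and $f(w_0)-\inf f\le\Delta$.

### 4.1 On Algorithm 1: `ProjFL`

We use the following assumptions.

- **H1.** The compressor is greedy.
- **H2.** There are $a,b,\rho\ge0$ such that, for every $w$, some vectors $v_1,\dots,v_M$ satisfy
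$$\frac1M\sum_i\|v_i\|_*^2\le a+b\|\nabla f(w)\|^2,\qquad \frac1M\sum_i\|\nabla f_i(w)-v_i\|^2\le\rho^2 .$$
- **H3.** $g_t^i=\nabla f_i(w_t)+\xi_t^i$, with $\mathbb E\|\xi_t^i\|^2\le\sigma^2$.

For Top-$k$, H2 splits each gradient into an effectively sparse part and a tail of size $\rho$. The sparse part may have many more than $k$ entries, and its support may depend on $i$ and $w$. The dissimilarity condition of [1],

$$\frac1M\sum_i\|\nabla f_i\|^2\le a_0+b_0\|\nabla f\|^2, \tag{2}$$

implies H2 with $(a,b,\rho)=(a_0/\delta,b_0/\delta,0)$. In particular, H2 covers the example of [5] on which plain Top-$k$ diverges.

**Theorem 1.** *Assume H1–H3, and let $G_0=\frac1M\sum_i\|\nabla f_i(w_0)\|^2$. Let $\theta\in(0,1]$ satisfy $8b\theta\le1$, and let $0<\eta\le\theta/(3KL)$. Then `ProjFL` satisfies, for every $T\ge0$,*

$$\mathbb E\|\nabla f(w^{\rm out})\|^2\le\frac{4\Delta}{\eta(T+1)}+\frac{4KG_0}{\theta(T+1)}+8\theta a+4\rho^2+\frac{24\sigma^2}{\theta},$$

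*where $w^{\rm out}$ is uniform on $\{w_t\}_{t=0}^T$.*

**Remark 1.** The proof gives three variants.

1. The bound with $K=1$ holds for projection onto any subspace containing $\mathsf D_{t-1}$.
2. It also holds for $q_t=(1-\theta)\mathsf D_{t-1}$. This is `EF21` with a forgetting factor, proposed as a heuristic in [1].
3. If $\theta\le\delta/2$, the theorem holds without H2, with $a=b=\rho=0$.

From now on, $\mathcal C$ is Top-$k$ and gradients are exact. Let $\mathcal F(a,\rho)$ be the class of problems satisfying H2 with $b=0$.

Suppose that $\epsilon^2\le a\le L\Delta$ and $\rho\le\epsilon/4$. Then $G_0\le2a+2\rho^2\le3L\Delta$. With $K=1$, $\theta=\epsilon^2/(32a)$ and $\eta=\theta/(3L)$, Theorem 1 gives an iterate with $\|\nabla f(w_t)\|<\epsilon$ within

$$O\Big(\frac a{\epsilon^2}\cdot\frac{L\Delta}{\epsilon^2}\Big)\ \text{ rounds}, \tag{3}$$

uniformly in $d$ and $M$. The next theorem shows that (3) is tight. It also covers the larger subspaces suggested in the conclusion of [1].

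**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $a\ge\epsilon^2$ and $L\Delta\ge C_0\epsilon^2$. For all $k$, $K$ and $\eta>0$, there is a problem in $\mathcal F(a,0)$, with suitable $d$ and $M$, on which `ProjFL` satisfies*

$$\|\nabla f(w_t)\|\ge\epsilon\qquad\text{for all } t\le\frac{aL\Delta}{C_0\epsilon^4}.$$

*The same holds if $g_t$ is projected onto the span of the last $K$ directions, or of all past directions.*

### 4.2 On Algorithm 2: `ProjFL+EF`

Under (2), with exact gradients, [1, Theorem 2, item 3] gives

$$\mathbb E\|\nabla f(w^{\rm out})\|^2\le\frac{8\Delta}{\eta(T+1)}+\frac{16\eta^2L^2a_0}{\delta^2}\qquad\text{for }\ \eta\le\frac{\delta}{4\sqrt{2(b_0+1)}\,L}. \tag{4}$$

Our main result is that near-sparsity does not improve the dependence on $\delta=k/d$.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $1\le k\le d$ and $0<\rho\le\epsilon$. Set $\kappa=C_0(\epsilon/\rho)^4$, and assume $L\Delta\ge\kappa\epsilon^2$. Consider `ProjFL+EF` with any window $K$, or `EF`, or `EF21`, with learning rate $\eta>0$. Suppose that either*

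1. *$\eta\ge\dfrac{\kappa k}{dL}$ and $T$ is arbitrary, or*
2. *$\eta$ is arbitrary and $T\le\dfrac1{2\kappa}\cdot\dfrac dk\cdot\dfrac{L\Delta}{\epsilon^2}$.*

*Then there is a problem in $\mathcal F(C_0\epsilon^2,\rho)$, on $\mathbb R^d$ and with three clients, for which*

$$\|\nabla f(w_t)\|\ge\epsilon\qquad\text{for all } t\le T.$$

*Moreover, for all $i$ and $w$, the part of $\nabla f_i(w)$ outside the first $k$ coordinates has norm at most $\rho$.*

**Remark 2.** Take $\rho=\epsilon/100$. At each of the iterates $w_0,\dots,w_T$, the first $k$ coordinates carry at least $99.99\%$ of $\sum_i\|\nabla f_i(w_t)\|^2$. The class satisfies (2) with $a_0=O(\epsilon^2)$ and $b_0=1$. With the best tuning for the class, the worst-case numbers of rounds are:

| Method | Rounds | Upper bound | Lower bound |
|---|---|---|---|
| `ProjFL+EF` | $\Theta\big(\frac dk\frac{L\Delta}{\epsilon^2}\big)$ | (4) | Theorem 3 |
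| `EF21` | $\Theta\big(\frac dk\frac{L\Delta}{\epsilon^2}\big)$ | [4, Theorem 1] | Theorem 3 |
| `ProjFL` | $\Theta\big(\frac{L\Delta}{\epsilon^2}\big)$ | (3) | Lemma 5 |

Up to a constant factor, the feedback methods transmit as many coordinates as uncompressed gradient descent.

**On the proof of Theorem 3.** The first client has a small gradient spread over $m$ coordinates. Its buffer releases this gradient as single entries of about $\sqrt m$ times its norm.

The second client also has a small gradient. It is placed on the roughly $n\ll m$ coordinates currently being released, with the opposite sign. The releases therefore increase the loss, with an amplification of order $\sqrt{m/n}$.

The third client has a large gradient on one coordinate. That coordinate moves at constant speed and serves as a clock for the other two. When $m/n$ is of order $(\epsilon/\rho)^4$, the increase in the loss cancels the descent of the third client. Much of the work lies in showing that no window $K$ lets the projection prevent the build-up in the buffer.

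## 5 Conclusion and Discussion

On compressible gradients, adding Error Feedback to `ProjFL` costs a factor of order $d/k$ in the worst case. Without feedback, the projection gives a dimension-free rate, and one past direction is enough to attain it.

The lower bounds concern the stated algorithms with constant learning rates. The hard problems are non-convex and depend on the tuning, and the constants are large.

Three questions remain open. The first is whether the exponent $4$ in $\kappa$ is optimal. The second is whether the separation persists for convex objectives. The third concerns noise: the term $\sigma^2/\theta$ in Theorem 1 does not vanish with $\eta$, unlike the noise terms for `ProjFL+EF` in [1]. It would be useful to remove it without large batches.

---

Appendices A, B and C prove Theorems 1, 2 and 3 respectively. The letter $C$ denotes an absolute constant that may change from line to line.

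## Appendix A. Proof of Theorem 1

**Lemma 4.** *Assume H1. Let $V$ be a subspace, $h\in V$, $g=u+\xi$ and $\mathsf D=P_Vg+\mathcal C(g-P_Vg)$. For every $v$ and every $\theta\in[0,1]$,*

$$\|u-\mathsf D\|^2\le(1-\theta)\|u-h\|^2+\theta\|u-v\|^2+2\theta^2\|v\|_*^2+6\|\xi\|^2 .$$

*Proof.* **Step 1.** Put $r=u-P_Vu$ and $x=u-P_Vg=r-P_V\xi$. Then $\|x\|^2\le\|r\|^2+\|\xi\|^2$. The compressor acts on $x+\xi$, which is within $\|\xi\|$ of $r$. If it selects the subspace $S$, then

$$\|\mathcal C(r)\|\le\|P_S(x+\xi)\|+\|\xi\|\le\|P_Sx\|+2\|\xi\|.$$

Hence $\|P_Sx\|^2\ge\frac12\|\mathcal C(r)\|^2-4\|\xi\|^2$. Since $u-\mathsf D=(x-P_Sx)-P_S\xi$,

$$\|u-\mathsf D\|^2=\|x\|^2-\|P_Sx\|^2+\|P_S\xi\|^2\le\|r\|^2-\tfrac12\|\mathcal C(r)\|^2+6\|\xi\|^2. \tag{5}$$

**Step 2.** Let $y=(1-\theta)(u-h)+\theta(u-v)$. Because $r\perp V$,

$$\|r\|^2=\langle r,y\rangle+\theta\langle r,v\rangle\le\tfrac12\|r\|^2+\tfrac12\|y\|^2+\tfrac14\|\mathcal C(r)\|^2+\theta^2\|v\|_*^2 .$$

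Thus $\|r\|^2-\frac12\|\mathcal C(r)\|^2\le\|y\|^2+2\theta^2\|v\|_*^2$. Insert this in (5) and bound $\|y\|^2$ by convexity. ∎

*Proof of Theorem 1.* Let $E_t=\frac1M\sum_i\|\nabla f_i(w_t)-\mathsf D_t^i\|^2$. For $t<0$ set $w_t=w_0$, so that $E_t=G_0$. Define

$$\mathcal E=\sum_{t=0}^T\mathbb E E_t,\qquad\mathcal G=\sum_{t=0}^T\mathbb E\|\nabla f(w_t)\|^2,\qquad\mathcal Q=\sum_{t=0}^T\mathbb E\Big\|\frac1M\sum_i\mathsf D_t^i\Big\|^2 .$$

These are finite because $\|\mathsf D_t^i\|\le2\|g_t^i\|$.

**Step 1.** Apply Lemma 4 with $u=\nabla f_i(w_t)$, $h=S_t^i/K$, and $v=v_i$ from H2. Jensen's and Young's inequalities give

$$\frac{1-\theta}M\sum_i\Big\|\nabla f_i(w_t)-\frac{S^i_t}K\Big\|^2\le\frac1K\sum_{l=1}^K\Big[\Big(1-\frac\theta2\Big)E_{t-l}+\frac{2L^2}\theta\|w_t-w_{t-l}\|^2\Big].$$

For $l\le K$ we have $\sum_t\mathbb E\|w_t-w_{t-l}\|^2\le K^2\eta^2\mathcal Q$. Summing over $t$ yields

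$$\mathcal E\le\Big(1-\frac\theta2\Big)\mathcal E+KG_0+\frac{2K^2L^2\eta^2}\theta\mathcal Q+2\theta^2b\,\mathcal G+(T+1)(\theta\rho^2+2\theta^2a+6\sigma^2).$$

By the conditions on $\theta$ and $\eta$,

$$\mathcal E\le\frac{2KG_0}\theta+\frac49\mathcal Q+\frac12\mathcal G+(T+1)\Big(2\rho^2+4\theta a+\frac{12\sigma^2}\theta\Big). \tag{6}$$

**Step 2.** Smoothness of $f$ and the identity $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$ give

$$\mathcal G\le\frac{2\Delta}\eta+\mathcal E-(1-\eta L)\mathcal Q .$$

Since $1-\eta L\ge\frac23$, substituting (6) proves the theorem. ∎

*Proof of Remark 1.* For item 1, take $h=\mathsf D_{t-1}$. For item 2, both steps of Lemma 4 remain valid with $r=x=u-(1-\theta)h$. For item 3, the right side of (5) is at most $(1-\delta/2)\|u-h\|^2+6\|\xi\|^2$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Tools for both lower bounds

**Reduction to Top-$1$.** For $kd'\le d$, let $\iota:\mathbb R^{d'}\to\mathbb R^d$ repeat each coordinate $k$ times in a row, divide by $\sqrt k$, and pad with zeros. It is an isometry with $\text{Top}_k\circ\iota=\iota\circ\text{Top}_1$ and $\|\iota v\|_*\le\|v\|_1$. The Top-$k$ run on the functions $F_i\circ\iota^\top$ is the image of the Top-$1$ run on the $F_i$.

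We therefore work with Top-$1$. A coordinate is *served* when Top-$1$ selects it.

**Scaling.** Our examples use the learning rate $3/n$, where $n$ is an integer. Given $\eta,\lambda>0$, put $\nu=\lambda\eta n/3$ and $f_i(w)=\lambda\nu F_i(w/\nu)$. The run on $(f_i)$ with rate $\eta$ is $\nu$ times the run on $(F_i)$ with rate $3/n$. This scaling multiplies

$$\text{gradients by }\lambda,\qquad\text{smoothness by }\frac3{\eta n},\qquad\text{gaps by }\frac{\lambda^2\eta n}3. \tag{7}$$

**Interpolation.** Fix a $C^\infty$ function $\varphi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and increases strictly in between. Let $\chi(\tau)=\varphi(\tau+1)-\varphi(\tau)$. For a sequence $(A_p)_{p\ge0}$, extended by $A_p=A_0$ for $p<0$, set

$$\mathcal I[A](\tau)=\sum_p\chi(\tau-p)A_p .$$

On $[p,p+1]$ this equals $A_p+\varphi(\tau-p)(A_{p+1}-A_p)$. We write $\tau_t=t/n$.

**Lemma 5.** *Let $L\Delta\ge2\epsilon^2$. For each method considered, there is a one-dimensional problem with identical clients and $|f'|\le\epsilon$ such that $|f'(w_t)|=\epsilon$ for all $t\le\Delta/(2\eta\epsilon^2)$. If $\eta\ge2/L$, this can be achieved for all $t$.*

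*Proof.* In dimension one, every method is gradient descent. Let $f(0)=0$, and let $f'(w)$ be $Lw$ clipped to $[-\epsilon,\epsilon]$. From $w_0=\Delta/\epsilon$, the iterates stay at or above $\Delta/(2\epsilon)\ge\epsilon/L$ for the stated time. If $\eta\ge2/L$, start from $w_0=\epsilon/L$. Then $w_1\le-\epsilon/L$ and $w_2=w_0$. ∎

### B.2 Proof of Theorem 2

**Step 1: the functions.** Fix $n$ and $T$. The variables are $y\in\mathbb R^n$ and a vector $x$ made of blocks $J_0,\dots,J_{T+1}$ of $2n$ coordinates each. Let $U=\mathcal I[A]$, where $A_p=4n^{-1/2}\mathbf 1_{J_{\min(p,T+1)}}$.

Choose a bounded smooth $\psi$ that is the identity on $[-T-1,T+1]$, with $|\psi'|\le1$ and $|\psi''|\le n^{-1/2}$. Define $h$ by $h(0)=0$ and $2h'(\tau)=1+\varphi(\tau+1)$. Put

$$\tau(y)=\frac1{\sqrt n}\sum_j\psi(y_j),\qquad G(\tau,x)=\frac1{\sqrt n}\sum_jU_j(\tau)\sin(\sqrt n\,x_j).$$

There are $3n$ clients:

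- client $j\le n$ holds $-\sqrt n\,\psi(y_j)$;
- $n$ clients hold $F_+=h(\tau(y))+G(\tau(y),x)$;
- $n$ clients hold $F_-=h(\tau(y))-G(\tau(y),x)$.

The vectors $U,U',U''$ have at most $4n$ non-zero entries, each of modulus at most $C/\sqrt n$. Hence all these functions are bounded and $C$-smooth, and their gradients have $\ell_1$ norm at most $C\sqrt n$. Their average is $F=(2h(\tau(y))-\tau(y))/3$, which satisfies $F(0)=0$ and $F\ge-1/3$.

**Step 2: the run.** Start at $0$ with rate $3/n$, and let $E=\mathbf 1/\sqrt n$. We show by induction that $w_t=(\tau_tE,0)$ for $t\le T$, and that the clients $F_\pm$ serve only coordinates of $x$.

At $w_t$, the first $n$ clients have constant $1$-sparse gradients, which they transmit exactly. The others have gradients $(E,\pm U(\tau_t))$.

On a coordinate that has never been served, the projection vanishes. Choose $p$ with $\chi(\tau_t-p)\ge\frac12$. The block $J_p$ has had a non-zero gradient in fewer than $2n$ earlier rounds, and it was not served before those rounds. So it contains an unserved coordinate, whose residual has modulus at least $2/\sqrt n$. The coordinates of $y$ have residual $1/\sqrt n$ and are not served.

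By symmetry, the directions of $F_+$ and $F_-$ cancel. Thus $w_{t+1}=w_t+(E/n,0)$. In particular, $\|\nabla F(w_t)\|=1/3$ for all $t\le T$.

**Step 3: scaling.** Lemma 5 covers $\eta\ge2/L$. Otherwise, apply (7) with $\lambda=3\epsilon$ and $n=\lceil C_1/(\eta L)\rceil$, where $C_1$ is a large absolute constant. The scaled functions are $L$-smooth, the gap is at most $C\epsilon^2/L\le\Delta$, and $\|\nabla f_i\|_1^2\le C_2\epsilon^2/(\eta L)$ for an absolute constant $C_2$.

If $\eta L\ge C_2\epsilon^2/a$, the problem lies in $\mathcal F(a,0)$, and $T$ was arbitrary. If not, Lemma 5 gives the claim for $t\le aL\Delta/(2C_2\epsilon^4)$. ∎

## Appendix C. Proof of Theorem 3

Let $n$ and $B$ be integers larger than a suitable absolute constant, with $B$ even. Set

$$R=\sqrt B,\qquad m=nB.$$

The *response* of a method to a curve $U$ is the sequence of directions that a client produces from the inputs $g_t=U(\tau_t)$.

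**Definition.** Let $U_1,U_2$ be $C^2$ curves in a common Euclidean space, and let $\mathsf D_t$ be the sum of their responses. The pair is a *pump* if the following hold for $i=1,2$ and all $t$:

- **(P1)** $\|U_i\|+\|U_i'\|+\|U_i''\|\le C$.
- **(P2)** $|\langle U_i'(\tau_t),\mathsf D_t\rangle|\le CR$, and $\|\sum_{s\in I}\mathsf D_s\|\le CRn$ for every interval $I$ of at most $n$ rounds.
- **(P3)** $\sum_{s<t}\langle(U_1+U_2)(\tau_s),\mathsf D_s\rangle\le-Rt/100+CRm$.

Property (P3) says that inputs of bounded norm produce ascent at a rate of order $R$. We first turn a pump into an optimization problem, and then construct pumps.

### C.1 From a pump to a problem

**Lemma 6.** *Given a pump in $\mathbb R^{m'}$ and a horizon $T$, let $W=R/200$. There are bounded $C$-smooth functions $F_1,F_2,F_3$ of $(z,x)\in\mathbb R\times\mathbb R^{m'}$, with average $F$, such that*

$$|\partial_zF_i|\le C\sqrt R,\qquad\|\nabla_xF_i\|\le C,\qquad F(0)-\inf F\le CRB.$$

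*Moreover, the method started at $0$ with rate $3/n$ satisfies $\partial_zF(w_t)=-\sqrt W/3$ for all $t\le T$.*

*Proof.* **Step 1: the functions.** Let $x_t=-\frac1n\sum_{s<t}\mathsf D_s$ and $Y=\mathcal I[(x_{pn})_p]$. By (P2), $\|Y'\|+\|Y''\|\le CR$. There is also a radius $r=C'R$, with $C'$ absolute, such that $x_t$ and $x_{t+1}$ are at distance less than $r$ from $Y(\tau)$ whenever $\tau\in[\tau_t,\tau_{t+1}]$.

Let $\Psi(y)=y\,\varphi(2-\|y\|^2/r^2)$. This map is the identity on the ball of radius $r$. In every dimension, $\|\Psi\|\le CR$, $\|D\Psi\|\le C$ and $\|D^2\Psi\|\le C/R$. For $i=1,2$, define

$$G_i(\tau,x)=\langle U_i(\tau),\Psi(x-Y(\tau))\rangle .$$

By (P1) and the chain rule,

$$|G_i|+|\partial_\tau G_i|+|\partial^2_\tau G_i|\le CR,\qquad\|\nabla_xG_i\|+\|\partial_\tau\nabla_xG_i\|+\|\nabla_x^2G_i\|\le C. \tag{8}$$

Put $\gamma_t^i=\partial_\tau G_i(\tau_t,x_t)$. Replacing $x_t$ by $x_{t+1}$ changes this quantity by $-\frac1n\langle U_i'(\tau_t),\mathsf D_t\rangle$. Then replacing $\tau_t$ by $\tau_{t+1}$ changes it by at most $CR/n$. By (P2), $|\gamma^i_{t+1}-\gamma^i_t|\le CR/n$. For the third client, set $G_3=0$ and $\gamma_t^3=W$.

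Define $c_i$ by $c_i(0)=0$ and by its derivative. Let $c_i'$ equal $-\gamma_t^i$ at $\tau_t$ for $0\le t\le T$, vanish outside $(-1,\tau_T+1)$, and be affine between consecutive nodes $-1,\tau_0,\dots,\tau_T,\tau_T+1$. Then $c_i'$ is bounded by $CR$ and is $CR$-Lipschitz. Set

$$F_i(z,x)=c_i(z/\sqrt W)+G_i(z/\sqrt W,x).$$

By (8), these functions are bounded and $C$-smooth, and they satisfy the stated gradient bounds.

**Step 2: the run.** At $(\sqrt W\tau_t,x_t)$, the three gradients are

$$(0,U_1(\tau_t)),\qquad(0,U_2(\tau_t)),\qquad(-\sqrt W,0).$$

Each method transmits the third one exactly. By induction, $w_t=(\sqrt W\tau_t,x_t)$ for $t\le T$.

**Step 3: the gap.** Let $H=\sum_{i=1,2}(c_i+G_i)$. For $t<T$, move first $x$ and then $\tau$. The function $H(\tau_t,\cdot)$ is affine on a ball containing $x_t$ and $x_{t+1}$. Also, $\partial_\tau H$ is $CR$-Lipschitz in $\tau$ and vanishes at $(\tau_{t+1},x_{t+1})$. Hence

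$$H(\tau_{t+1},x_{t+1})-H(\tau_t,x_t)\ge-\frac1n\langle(U_1+U_2)(\tau_t),\mathsf D_t\rangle-\frac{CR}{n^2}.$$

We have $H(0,0)=0$. Summing and using (P3) gives $H(\tau_t,x_t)\ge W\tau_t-CRB$ for $t\le T$, since $n$ is large.

As $c_3(\tau_t)=-W\tau_t$ and $|G_i|\le CR$, the sum $c_1+c_2+c_3$ is at least $-CRB$ at each of these $\tau_t$. This sum is $CR$-Lipschitz, and constant on each side of $[-1,\tau_T+1]$. The bound therefore extends to $\mathbb R$. Thus $F\ge-CRB$, while $F(0)=0$. ∎

### C.2 A pump for `ProjFL+EF` and `EF`

We work in $\mathbb R^m$ with the notation of (1), and write $r_t=g_t-q_t$. Note that

$$\|q_t\|\le\|g_t\|,\qquad\|r_t\|\le\|g_t\|,\qquad\mathsf D_t=g_t+e_{t-1}-e_t. \tag{9}$$

Let $\Lambda_l(x)$ be the mean of the $l$ largest moduli of the entries of $x$. It is a norm, and $\Lambda_l(x)\le\|x\|/\sqrt l$.

**Lemma 7.** *If $\|g_t\|\le\lambda$ for all $t$, then $\|y_t\|\le2\lambda m$ and $\|y_t\|_\infty\le4\lambda\sqrt m$. The same bounds hold for $e_t$ and $\mathsf M_t$. For $t<m$, we also have*

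$$\|y_t\|_\infty\le\sum_{l=1}^{t+1}\Lambda_l(r_{t+1-l}). \tag{10}$$

*Proof.* The first bound follows by induction from $\|e_t\|\le(1-\frac1{2m})\|y_t\|$.

Since $e_{t-1}$ is $y_{t-1}$ with its largest entry removed,

$$\Lambda_l(y_t)\le \Lambda_l(r_t)+\Lambda_{l+1}(y_{t-1})\qquad(l<m).$$

Iterate from $l=1$. For $t<m$ this gives (10), whose right side is at most $2\lambda\sqrt m$. For $t\ge m$ it gives $\|y_t\|_\infty\le2\lambda\sqrt m+\Lambda_m(y_{t+1-m})\le4\lambda\sqrt m$. ∎

The next lemma shows that a short window never learns a constant flat gradient. Let $\Gamma=24000$.

**Lemma 8.** *If $m\ge\Gamma K$ and $g_t=\mathbf 1$ for all $t$, then `ProjFL+EF` satisfies $\|q_t\|^2\le1600K$ for all $t$.*

*Proof.* Let $m_t=\min(t+1,m)$, $\mu_t=\|y_t\|_\infty$ and $t_0=1600K$. The vector $S_t$ is supported on previously served coordinates, so

$$\langle\mathbf 1,q_t\rangle=\|q_t\|^2\le m_t .$$

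This settles the case $t<t_0$. It also gives $\Lambda_l(r_s)\le1+\sqrt{m_s/l}$. By Lemma 7, using (10) when $t<m$, we get $\mu_t\le4m_t$ for all $t$.

We prove by induction that

$$\mu_t\ge m_t/2. \tag{11}$$

For $t<m$, some coordinate has never been served, and $y_t$ equals $t+1$ there. So (11) holds for $t<m$.

**Step 1: bounds on the projection.** Let $t\ge t_0$, and assume (11) for all earlier rounds. Put $I=\{t-K,\dots,t-1\}$. For $s\in I$ we have $\mu_s\ge m_t/4$.

For a coordinate $j$ served during $I$, let $\zeta_j=\sum_{s\in I}|1-q_{s,j}|$. Set $\zeta_j=0$ for the other coordinates. Then $\|\zeta\|\le K(\sqrt K+\sqrt{m_t})\le2K\sqrt{m_t}$.

Serving $j$ resets its error. So the messages on $j$ after the first one in $I$ have total modulus at most $\zeta_j$, and

$$\Big|\sum_{s\in I}\mathsf M_{s,j}\Big|\ge\sum_{s\in I}|\mathsf M_{s,j}|-2\zeta_j .$$

Taking Euclidean norms and using $m_t\ge1600K$,

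$$\|S_t\|\ge\Big(\sum_{s\in I}\mu_s^2\Big)^{1/2}-2\|\zeta\|-\sum_{s\in I}\|q_s\|\ge\frac{\sqrt K\,m_t}4-5K\sqrt{m_t}\ge\frac{\sqrt K\,m_t}8 .$$

On the other hand, $|\langle\mathbf 1,S_t\rangle|\le\sum_{s\in I}(\|q_s\|^2+\mu_s)\le5Km_t$. By (9), $\|S_t\|_\infty\le K+8m_t\le9m_t$. Writing $q_t=\alpha_tS_t$, we obtain

$$|\alpha_t|\le\frac{320}{m_t}\le\frac1{5K},\qquad\|q_t\|_\infty\le2880,\qquad\|q_t\|^2\le1600K. \tag{12}$$

**Step 2: the induction.** Let $t\ge m$, and assume (11) before round $t$. Then (12) holds for all rounds in $[t_0,t]$.

Some coordinate $j$ was not served in the $m-1$ rounds preceding $t$. Let $t_1$ be the later of $t_0$ and its last service before $t$, with $t_1=t_0$ if it was never served. Then $t-t_1\ge m-t_0$ and $|e_{t_1,j}|\le4(t_0+1)$.

For $t_1+K<s\le t$, the window of round $s$ contains no message on $j$. So (12) gives

$$|q_{s,j}|\le\tfrac15\max_{1\le l\le K}|q_{s-l,j}|.$$

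Grouping the rounds in blocks of $K$ yields $\sum_{s=t_1+1}^t|q_{s,j}|\le\frac54\cdot2880K=3600K$. Therefore

$$\mu_t\ge y_{t,j}=e_{t_1,j}+\sum_{s=t_1+1}^t(1-q_{s,j})\ge m-5t_0-4-3600K\ge\frac m2 .$$

This proves (11), and hence (12) for all $t\ge t_0$. ∎

**Lemma 9.** *`EF` has a pump in $\mathbb R^m$. So does `ProjFL+EF`, provided that $K\le m/\Gamma$ or $K\ge\Gamma m$.*

*Proof.* Let $E=\mathbf 1/\sqrt m$.

**Step 1: the first curve.** We choose signs $\varepsilon_p=\pm1$ and a vector $E'\perp E$. We set $\omega=\mathcal I[\varepsilon]$, $\omega_s=\omega(\tau_s)$ and $U_1=\omega E+E'$. The goal is that the first client's messages satisfy

$$\sum_{s<t}\omega_s\langle E,\mathsf M_s^1\rangle\ge\frac t2-Cm. \tag{13}$$

We will have $\|U_1\|\le2$, so $\|e_s\|\le4m$ by Lemma 7. Let $V_t$ be the total variation of $\omega$ on $[0,\tau_t]$. Summation by parts in $\mathsf M^1_s=g_s-q_s+e_{s-1}-e_s$ gives

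$$\sum_{s<t}\omega_s\langle E,\mathsf M_s^1\rangle\ge\sum_{s<t}\big(\omega_s^2-|\langle E,q_s\rangle|\big)-4m(1+V_t). \tag{14}$$

*Case of `EF`, or $K\le m/\Gamma$.* Take $\varepsilon_p=1$ and $E'=0$, so that $V_t=0$. For `EF`, $q_s=0$. Otherwise, Lemma 8 and homogeneity give $\langle E,q_s\rangle=\|q_s\|^2\le1600K/m\le\frac12$. Thus (13) holds.

*Case $K\ge\Gamma m$.* Take $E'\perp E$ with entries $\pm1/\sqrt m$, and $\varepsilon_p=(-1)^{\lfloor p/(64B)\rfloor}$. Then $|\omega|=1$ except on the last of every $64B$ unit intervals. Hence

$$\sum_{s<t}\omega_s^2\ge\frac{7t}8,\qquad4mV_t\le\frac{t+n}8 .$$

Since $\omega_{s+64m}=-\omega_s$, the sum of $\omega_s$ over any interval has modulus at most $128m$. By (9), $S_s$ is therefore within $136m$ of $\min(K,s)E'$. For $s\ge\Gamma m$, it follows that

$$|\langle E,q_s\rangle|\le2\,\frac{|\langle E,S_s\rangle|}{\|S_s\|}\le\frac{272}{\Gamma-136}\le\frac14 .$$

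For smaller $s$, use $\|q_s\|\le2$. Inserting these bounds in (14) proves (13).

**Step 2: the second curve.** For $p\ge0$, define

$$N_p=\sum_{s\ge0}\chi(\tau_s-p)\mathsf M_s^1,\qquad Z_p=\frac{\operatorname{sign}(N_p)}{\sqrt{2n}},\qquad U_2=-\frac1{16}\mathcal I[Z],$$

with $\operatorname{sign}(0)=0$. Each $N_p$ has at most $2n$ non-zero entries, so $\|Z_p\|\le1$. Moreover,

$$\langle Z_p,N_p\rangle=\frac{\|N_p\|_1}{\sqrt{2n}}\ge\frac R{\sqrt2}\,\varepsilon_p\langle E,N_p\rangle .$$

Sum this inequality over the indices $p$ for which $N_p$ involves a round $s<t$. Discarding the rounds $s\ge t$ affects at most two of these indices. By Lemma 7, it changes either side by at most $CRn$. With (13), we get

$$\sum_{s<t}\langle U_2(\tau_s),\mathsf M^1_s\rangle\le-\frac{Rt}{32\sqrt2}+CRm. \tag{15}$$

**Step 3: verification.** We have $\|U_2\|\le\frac1{16}$ and $\|U_2\|_\infty\le\frac1{16\sqrt{2n}}$. By Lemma 7, the second client's messages satisfy

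$$\langle U_2(\tau_s),\mathsf M_s^2\rangle\le\frac{1}{16\sqrt{2n}}\cdot\frac{\sqrt m}4=\frac R{64\sqrt2}.$$

All other terms in (P3) are at most $C$ per round. Indeed, the projections have norm at most $2$, each message is a single entry of modulus at most $8\sqrt m$, and $\|U_1\|_\infty\le2/\sqrt m$. Since $64\sqrt2<100$ and $R$ is large, (15) gives (P3).

Property (P1) holds by construction. The first part of (P2) follows from $\|U_i'\|_\infty\le C/\sqrt n$ and the bounds just used.

For the second part, the sum of a client's messages over $I$ is supported on at most $n$ coordinates. It equals a difference of two errors plus $\sum_{s\in I}r_s$. Its norm is thus at most $C\sqrt{mn}+Cn\le CRn$. The projections add at most $Cn$. ∎

### C.3 A pump for `EF21`

**Lemma 10.** *`EF21` has a pump in $\mathbb R^{m+n}$.*

*Proof.* With Top-$1$, `EF21` finds the coordinate where the input and the stored direction differ most, and overwrites it with the input.

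Split the coordinates into blocks $0,\dots,B$ of size $n$. *Phase* $p$ consists of the $n$ rounds with $\tau_t\in[p,p+1)$. Each phase is the *turn* of one block:

- turn $0$ of block $\ell\ge1$ is phase $\ell-1$;
- the only turn of block $0$ is phase $B$;
- turn $j\ge1$ of block $\ell\ge1$ is phase $jB+\ell$.

Take $U_2=0$ and $U_1=n^{-1/2}\mathcal I[A]$, where each $A_p$ is constant on blocks. On block $0$, $A_p$ equals $0$ for $p<B$, $1$ for $p=B$, and $2$ for $p>B$. On any other block, $A_p$ equals

- $(-1)^j$ at both endpoints of its turn $j$;
- $0$ before turn $0$;
- $1/R$ strictly between turns $0$ and $1$;
- $-(-1)^j/R$ strictly between turns $j\ge1$ and $j+1$.

Then $\|A_p\|^2\le7n$, which gives (P1).

We claim that each turn overwrites every coordinate of its block exactly once. Call a coordinate *waiting* if it lies in the current block and has not yet been overwritten in this turn. By induction, it suffices to check that waiting coordinates have strictly larger discrepancy than all others. We omit the factor $n^{-1/2}$ and write $\varphi=\varphi(\tau_t-p)<1$.

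- *Case $p<B$.* Waiting coordinates have discrepancy $1$. Overwritten coordinates store $1$ and have input in $[1/R,1]$. The rest store $0$ and have input $0$ or $\varphi$.
- *Case $p=B$.* Waiting coordinates have discrepancy $1+\varphi$. Block $1$ has discrepancy $1+\varphi-(1-\varphi)/R$. All other discrepancies are below $1$.
- *Case $p>B$.* Waiting coordinates have discrepancy $2$, and the rest of their block has discrepancy $0$. Block $0$ has discrepancy at most $1$. Any other block stores a sign $s$. Its input is a convex combination of two values in $[-1,1]$, with positive weight on $A_p\ne-s$. Its discrepancy is thus below $2$.

This proves the claim. It follows that $\|\mathsf D_t\|^2\le B+4$, which gives (P2).

In a phase $p>2B$, at least $B-3$ blocks have input equal to $-1/R$ times their stored sign. Therefore

$$\langle U_1(\tau_t),\mathsf D_t\rangle\le7-\frac{B-3}R\le-\frac R2 .$$

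Each of the earlier $(2B+1)n$ rounds contributes at most $CR$. This gives (P3). ∎

### C.4 End of the proof of Theorem 3

If $\eta\ge2/L$, Lemma 5 applies for every $T$. If $\eta<\kappa k/(dL)$, then condition 2 holds. It gives $T\le\Delta/(2\eta\epsilon^2)$, so Lemma 5 applies again. It remains to treat

$$\frac{\kappa k}{dL}\le\eta<\frac2L .$$

Let $C_1$ be a large absolute constant. Let $B$ be the smallest even integer at least $C_1(\epsilon/\rho)^4$, and let $n_0=\lceil C_1/(\eta L)\rceil$.

For `ProjFL+EF` with $K<\Gamma n_0B$, take $n=\Gamma^2n_0$, so that $K\le m/\Gamma$. In all other cases, take $n=n_0$. Lemma 9 or Lemma 10 then provides a pump, and $C_1/L\le\eta n\le C/L$.

Apply Lemma 6, and scale by (7) with $\lambda=3\epsilon/\sqrt W$. Then $\|\nabla f(w_t)\|\ge\epsilon$ for all $t\le T$, and $|\partial_zf_i|\le C\epsilon$ everywhere.

The smoothness constant is at most $C/(\eta n)$, and $\|\nabla_xf_i\|\le C\epsilon B^{-1/4}$. The constants in these two bounds do not depend on $C_1$. We fix $C_1$ so that the bounds are at most $L$ and $\rho$ respectively.

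With $C_1$ fixed, the gap is at most $CB\epsilon^2/L$. The embedding $\iota$ uses at most $3kBn\le CkB/(\eta L)$ coordinates. For $C_0$ large enough, these two quantities are at most $\Delta$ and $d$.

Finally, $\iota$ maps the $z$-axis into the first $k$ coordinates. Taking $v_i=\iota(\partial_zf_i,0)$ verifies H2 with $a=C_0\epsilon^2$, $b=0$ and tail $\rho$. ∎
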